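# A Short Proof of the Error Bound for Risk Control of Best Arm Identification via Successive Rejects

Claude

*Autonomous unpublished manuscript*

***Abstract*—Successive Rejects (SR) can be used to find the arm of smallest mean-variance in a Gaussian Multi-Armed Bandit (MAB). Yu, King and Lyu stated an exponential bound on its probability of error and outlined a proof through sub-Gamma variables. In this paper, we give a short and complete proof, with the same or better constants. The idea is to integrate out one squared normal variable in place of applying Markov's inequality. What remains is one Gaussian integral and one explicit choice of a parameter. No concentration theorem, optimization, or split into small and large gaps is needed. We also show by an example that the usual Chernoff method cannot reach the stated constants.**

***Keywords*—Multi-armed bandits; Mean-variance; Successive rejects; Randomized Markov inequality**

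## I. Introduction

In a Multi-Armed Bandit (MAB), a learner repeatedly chooses an arm and sees a random payoff from that arm only. In best arm identification with a fixed budget, the learner has $T$ pulls and must then name the best arm. When risk matters, it is natural to rank arms by their variance minus a multiple of their mean.

Yu, King and Lyu [1] call this problem Risk Control of Best Arm Identification (RCBAI). Their algorithm `RCMAB.SR` runs Successive Rejects (SR) on the empirical mean-variance. Their main result [1, Theorem 2] bounds its probability of error for Gaussian arms.

A proof of that bound faces three challenges. First, an error involves the right tail of one estimate and the left tail of another. Second, the tail of a sample variance has two regimes, Gaussian and exponential. Third, the bound credits an arm with all $n$ of its samples, although the sample variance has only $n-1$ degrees of freedom. In this paper, we meet all three in one calculation. We work with the difference of two estimates, remove one squared normal variable by conditioning, and evaluate the exponential moment of the remainder at a single point.

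## II. Related Work and Preliminary

In this section, we review the closest work and then fix notation.

### A. Related Work

SR and its analysis by a union bound over pairwise comparisons are due to Audibert, Bubeck and Munos [2]. We use their reduction unchanged. The mean-variance criterion was studied for regret in [3]. Elimination algorithms have been analyzed for the mean-variance of bounded payoffs [4], for conditional value-at-risk [5], and for variance [6]. These results concern other models or algorithms.

The closest work is [1] itself. It sketches a sub-Gamma bound using the independence of the sample mean and variance, and it refers to [2] for the rest. We use the same classical independence, which goes back to Helmert and Fisher. The standard tools for completing such a sketch are Bernstein inequalities for Gaussian quadratic forms [7], [8]. We know of no complete earlier proof with the constants of [1].

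Our conditioning step is an instance of the uniformly randomized Markov inequality of Ramdas and Manole [9, Theorem 1.2], who also discuss drawing the randomness from the data. Our contribution is to let one degree of freedom of the sample variance supply that randomness, and to show that this gives the constants of [1]. We prove the step directly, so no result of [1]–[9] is assumed.

### B. Notations

There are $K\ge2$ arms, indexed by $[K]=\{1,\dots,K\}$. The $i$-th pull of arm $y$ returns $X_i(y)$. We regard all these payoffs as drawn in advance, so they are defined whether or not the algorithm observes them. We write $\overline{\log}(K)=\frac12+\sum_{i=2}^K\frac1i$.

### C. Definitions

**Definition 1.** *Fix $\kappa\ge0$. An arm with mean $\mu(y)$ and variance $\sigma^2(y)$ has mean-variance $\omega(y)=\sigma^2(y)-\kappa\mu(y)$. Its estimate from $n\ge2$ samples is $\hat\omega_n(y)=\hat\sigma_n^2(y)-\kappa\hat\mu_n(y)$, where*

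$$\hat\mu_n(y)=\frac1n\sum_{i=1}^nX_i(y),\qquad \hat\sigma_n^2(y)=\frac1{n-1}\sum_{i=1}^n\big(X_i(y)-\hat\mu_n(y)\big)^2 .$$

**Definition 2.** *Label the arms so that $\omega(1)\le\dots\le\omega(K)$, and put $\Delta_y=\omega(y)-\omega(1)$ for $y\ge2$. The hardness parameters are*

$$\mathbf H_2=\max_{2\le j\le K}j\Delta_j^{-2},\qquad \mathbf H_4=\max_{2\le j\le K}j\Delta_j^{-1}.$$

In [1] the maxima also include $j=1$, with $\Delta_1=\Delta_2$. This gives the same values.

## III. Assumptions and Problem

### A. Assumptions

1) The payoffs are independent, and $X_i(y)\sim\mathcal N(\mu(y),\sigma^2(y))$.
2) There is a finite $\bar\sigma>0$ such that $\sigma^2(y)\le\bar\sigma^2$ for all $y$.
3) The best arm $y^*=1$ is unique, that is, $\Delta_2>0$.

The further assumption in [1] that the variances are not all equal will not be needed.

### B. Problem Definition

Let $a_T$ be the output of Algorithm 1 below. The theorem of [1] states that

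$$\mathbb P[a_T\ne y^*]\le\frac{K(K-1)}2\exp\Big(-\frac{T-K}{\overline{\log}(K)\,\mathbf H}\Big) \tag{1}$$

when $\bar\sigma^2\ge1$ and

$$\mathbf H=\max\big\{\mathbf H_4(6\bar\sigma^4+3\kappa^2\bar\sigma^2),\ \mathbf H_2(18\bar\sigma^4+9\kappa^2\bar\sigma^2)\big\}. \tag{2}$$

Our goal is to prove this for every budget at which the algorithm is defined.

## IV. Algorithm

We index each phase by the number $j$ of surviving arms, and set

$$n_j=\Big\lceil\frac{T-K}{j\,\overline{\log}(K)}\Big\rceil,\qquad 2\le j\le K.$$

This is $T_{K+1-j}$ in the notation of [1].

> **Algorithm 1** `RCMAB.SR` [1]
>
> 1. Start with all $K$ arms.
> 2. For $j=K,K-1,\dots,2$, pull each surviving arm until it has $n_j$ samples. Then reject a surviving arm with the largest $\hat\omega_{n_j}(y)$, with any rule for ties.
> 3. Return the last arm as $a_T$.

The first phase divides by $n_K-1$, so the algorithm is defined exactly when $n_K\ge2$. This is implicit in [1], and it is our only condition on $T$.

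## V. Theoretical Analyses

Throughout, let $v=2\bar\sigma^4+\kappa^2\bar\sigma^2/2$.

**Theorem 1.** *Under Assumptions 1–3, let $y\ge2$, $n\ge2$ and $0<\lambda\le n/(4\bar\sigma^2)$. Then*

$$\mathbb P[\hat\omega_n(1)\ge\hat\omega_n(y)]\le\exp\Big(-\lambda\Delta_y+\frac{2v\lambda^2}{n}\Big).$$

*Proof.* Put $m=n-1$, $a=\lambda\sigma^2(1)$ and $b=\lambda\sigma^2(y)$, so that $a,b\le n/4\le m/2$.

Write the sample of arm 1 as $\mu(1)\mathbf 1+\sigma(1)\xi$, with $\xi$ standard normal in $\mathbb R^n$. In an orthonormal basis beginning with $\mathbf 1/\sqrt n$, the coordinates $Z_0,\dots,Z_m$ of $\xi$ are independent standard normals, and

$$\hat\mu_n(1)=\mu(1)+\frac{\sigma(1)Z_0}{\sqrt n},\qquad \hat\sigma_n^2(1)=\frac{\sigma^2(1)}m\sum_{i=1}^mZ_i^2.$$

Define $W_0,\dots,W_m$ in the same way for arm $y$. Then

$$\lambda\big(\hat\omega_n(1)-\hat\omega_n(y)\big)=-\lambda\Delta_y+\Big(\frac am\sum_{i=1}^mZ_i^2-a\Big)+\Big(b-\frac bm\sum_{i=1}^mW_i^2\Big)+G, \tag{3}$$

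where $G=\lambda\kappa(\sigma(y)W_0-\sigma(1)Z_0)/\sqrt n$.

Write the right side of Eq. (3) as $\frac amZ_1^2+R$, so that $R$ is independent of $Z_1$. For every real $r$, polar coordinates give

$$\mathbb P[Z_1^2/2\ge -r]\le\mathbb P[(Z_0^2+Z_1^2)/2\ge -r]=\min\{1,e^{r}\}.$$

Since $a/m\le1/2$, conditioning on $R$ yields

$$\mathbb P[\hat\omega_n(1)\ge\hat\omega_n(y)]\le\mathbb P[Z_1^2/2\ge-R]\le\mathbf E[e^R]. \tag{4}$$

The terms of $R$ are independent, and $\mathbf E[e^{sZ_1^2}]=(1-2s)^{-1/2}$ for $s<1/2$. Hence

$$\mathbf E[e^R]=e^{-\lambda\Delta_y}\cdot e^{-a}\Big(1-\frac{2a}m\Big)^{-\frac{m-1}2}\cdot e^{b}\Big(1+\frac{2b}m\Big)^{-\frac m2}\cdot e^{\operatorname{Var}(G)/2}.$$

(For $m\ge2$ we have $a/m<1/2$. For $m=1$ the first power is an empty product, equal to 1.) Equivalently,

$$\log\mathbf E[e^R]=-\lambda\Delta_y+\int_0^a\frac{2t-1}{m-2t}\,dt+\int_0^b\frac{2t}{m+2t}\,dt+\frac{\operatorname{Var}(G)}2 .$$

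For $0\le t<n/4$, both integrands are at most $4t/n$. For the second this follows from $m\ge n/2$, and for the first from

$$\frac{4t}n-\frac{2t-1}{m-2t}=\frac{(2t+1)(n-4t)}{n(m-2t)}\ge0.$$

Therefore

$$\log\mathbf E[e^R]\le-\lambda\Delta_y+\frac{2a^2+2b^2+\lambda^2\kappa^2\bar\sigma^2}{n}\le-\lambda\Delta_y+\frac{2v\lambda^2}n. \qquad\square$$

**Theorem 2.** *Under Assumptions 1–3, Algorithm 1 satisfies Eq. (1) for every*

$$\mathbf H\ge\max\{6\bar\sigma^2\mathbf H_4,\ 9v\mathbf H_2\}. \tag{5}$$

*In particular, if $\bar\sigma^2\ge1$, then Eq. (1) holds with $\mathbf H$ as in Eq. (2).*

*Proof.* Suppose that arm 1 is rejected when $j$ arms survive. One of those $j$ arms has a label $y\ge j$, and the rejection rule gives $\hat\omega_{n_j}(1)\ge\hat\omega_{n_j}(y)$. Thus, as in [2],

$$\mathbb P[a_T\ne y^*]\le\sum_{2\le j\le y\le K}\mathbb P[\hat\omega_{n_j}(1)\ge\hat\omega_{n_j}(y)]. \tag{6}$$

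Let $x=(T-K)/(\overline{\log}(K)\mathbf H)$, fix a pair $(j,y)$ in this sum, and take $\lambda=3x/(2\Delta_j)$. By Eq. (5),

$$n_j\ge\frac{x\mathbf H}j\ge\max\Big\{\frac{6\bar\sigma^2x}{\Delta_j},\ \frac{9vx}{\Delta_j^2}\Big\}=\max\Big\{4\bar\sigma^2\lambda,\ \frac{4v\lambda^2}x\Big\}.$$

The first entry shows that Theorem 1 applies, and the second gives $2v\lambda^2/n_j\le x/2$. Since $\lambda\Delta_y\ge3x/2$, each of the $K(K-1)/2$ terms of Eq. (6) is at most $e^{-x}$. This is Eq. (1).

Finally, $9v\le18\bar\sigma^4+9\kappa^2\bar\sigma^2$, and $6\bar\sigma^2\le6\bar\sigma^4$ when $\bar\sigma^2\ge1$. So the value in Eq. (2) satisfies Eq. (5). $\square$

## VI. Comparisons

The proof is complete. In this section, we compare it with the sub-Gamma route.

### A. Steps Removed

The sub-Gamma bound of [1, Theorem 1] covers only the right tail, and its parameters do not decrease with the sample size. To obtain exponential decay in $T$ by that route, one first proves a version depending on $n$ and a companion for the left tail. One then combines the two arms, optimizes over $\lambda$ to get a Bernstein inequality, and treats its two regimes separately.

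Here a single exponential moment covers both arms, and the single majorant $4t/n$ covers both tails. The choice $\lambda=3x/(2\Delta_j)$ works for all gaps. It also explains the two hardness parameters: $\mathbf H_4$ keeps $\lambda$ in the permitted range, and $\mathbf H_2$ controls the quadratic term.

### B. An Example Beyond the Chernoff Method

Ordinary Markov's inequality cannot replace Eq. (4). Take $K=2$, $T=6$, $\kappa=1/2$ and $\bar\sigma=1$, with arms $\mathcal N(7,1)$ and $\mathcal N(0,1/2)$. Then $n_2=2$ and $\Delta_2=3$, and Eq. (2) gives $\mathbf H=9/2$. The right side of Eq. (1) is $e^{-8/9}<0.42$.

The probability of error is $\mathbb P[D\ge0]$, where $D=\hat\omega_2(1)-\hat\omega_2(2)$. By Eq. (3), $\mathbf E[D\mid Z_1]=Z_1^2-4$. Jensen's inequality then gives

$$\inf_{\lambda\ge0}\mathbf E[e^{\lambda D}]\ge\inf_{0\le\lambda<1/2}\frac{e^{-4\lambda}}{\sqrt{1-2\lambda}}=2e^{-3/2}>0.44,$$

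where the second infimum is attained at $\lambda=3/8$.

So even the optimal Chernoff bound, computed from the exact moment generating function, is weaker than Eq. (1). Sub-Gamma tail bounds and the inequalities of [7], [8] are relaxations of Chernoff bounds. A proof based on them would therefore need a further argument for small samples, in addition to the steps listed above.

## VII. Conclusion

We proved the error bound of [1] for `RCMAB.SR` using a rotation, one conditioning step, one Gaussian integral and the union bound of [2]. The proof covers every budget at which the algorithm is defined. It also gives slightly more: Eq. (5) does not require $\bar\sigma^2\ge1$, has no $\kappa$ in the coefficient of $\mathbf H_4$, and halves the $\kappa^2$ term in the coefficient of $\mathbf H_2$.
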